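# SAMPLE MOMENTS INTEGRATING KERNEL ESTIMATORS THAT ADAPT TO UNKNOWN SYMMETRIES AND NORMAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** We extend the SMINK density estimator of Bierens (1983) by a shrinkage matrix and an arbitrary closed group of orthogonal matrices, and choose both by a capped form of cross-validation. The estimator remains a density with the sample mean and sample variance. In any fixed dimension $k$, the choice is asymptotically optimal for every non-normal density with bounded projections and finite fourth moments. So is the window width rule of Bierens within his own class. If the density also has two continuous derivatives with sufficient polynomial decay, the integrated square error is asymptotic to an explicit constant times $n^{-4/(4+r)}$. Here $r$ is the dimension that remains when all normal directions and all affine symmetries have been divided out. The selected parameters then recover the normal directions and the orbits of the symmetry group of the non-normal factor. None of this structure is supplied to the estimator.

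## 1. INTRODUCTION

The integrated square error of a nonnegative kernel estimator of a smooth $k$-variate density is usually of order $n^{-4/(4+k)}$. This rate is the main obstacle to the use of such estimators on multivariate data. It does not improve when the density is elliptical, or normal in all but one direction, although the unknown function then has only one argument.

Bierens (1983) proposed the sample moments integrating normal kernel (SMINK) estimator, which shrinks the observations towards their mean so that the sample variance is preserved (see also Jones, 1991). At window width one it is the fitted normal density. He chose the window width by what is now called least squares cross-validation, also proposed by Rudemo (1982) and Bowman (1984), and studied uniform consistency. Two questions remain. Is his choice as good as the best window width? And can an estimator that contains the normal model avoid paying for dimensions in which there is nothing to estimate?

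We answer both questions affirmatively. Two features of the SMINK construction make this possible. First, after standardization every affine symmetry of a density is orthogonal, and averaging over an orthogonal group leaves the first two moments unchanged. Second, a window of width one in a given direction replaces that coordinate by a normal variable. Symmetry and partial normality can therefore be treated as smoothing parameters.

The optimality of cross-validation for ordinary kernel estimators is due to Stone (1984). Lerasle, Magalhães and Reynaud-Bouret (2016) treat finite families of general kernels bounded by a multiple of $n$. We use the same type of expansion. Our kernels, however, depend on the sample moments, range over all closed subgroups, and can be much larger than $n$ even at the best window width.

Gains from a known symmetry were obtained by Stute and Werner (1991) and Liebscher (2005) for elliptical densities, and by Tahmasebi and Jegelka (2024) for general groups. Xu and Samworth (2021) combine symmetry with log-concavity. Densities with a normal factor appear in Friedman, Stuetzle and Schroeder (1984) and Blanchard et al. (2006). Hall, Racine and Li (2004) showed that cross-validation removes irrelevant conditioning variables; for index models see Conn and Li (2019) and Moriyama (2026). The closest work on unknown symmetry is Christie and Aston (2024), who obtain adaptive rates in regression. As far as we know, no density estimator has been shown to adapt to all affine symmetries and normal directions. We obtain this adaptation with no loss even in the constant, relative to the best member of our class.

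Section 2 constructs the estimator and states its optimality. Section 3 gives the limit of its error and of the selected parameters. Section 4 contains examples, and the longer proofs are in the Appendix. Throughout, $k$ and the density are fixed as $n\to\infty$. We do not address fast computation.

## 2. SYMMETRIZED SMINK ESTIMATORS

**2.1. Construction.** Let $x_1,x_2,\dots$ be i.i.d. in $\mathbb R^k$ with density $h$. Let $\bar x$ and $V_n=n^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)'$ be the sample mean and variance, with $n>k$. We write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $\varphi=\varphi_I$. The norm $\|\cdot\|$ is the $L^2$ norm for functions and the Frobenius norm for matrices.

Let $\Lambda_n$ be the set of pairs $\lambda=(G,A)$ such that

* $G$ is a closed subgroup of the orthogonal group $O(k)$;
* $A$ is symmetric, nonnegative definite, and commutes with every element of $G$;
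* $I-A^2\ge n^{-2}I$.

Let $g$ have the uniform (Haar) distribution on $G$, and let $Z$ be an independent standard normal vector. With the sample held fixed, let $K_\lambda(\cdot|x)$ be the density of
$$\bar x+V_n^{1/2}\big\{A\,g\,V_n^{-1/2}(x-\bar x)+(I-A^2)^{1/2}Z\big\}.\tag{2.1}$$
The estimator and its error are
$$\tilde h_n(y|\lambda)=\frac1n\sum_{j=1}^nK_\lambda(y|x_j),\qquad L_n(\lambda)=\|\tilde h_n(\cdot|\lambda)-h\|^2 .\tag{2.2}$$
The choice $G=\{I\}$, $A=\sqrt{1-\gamma^2}\,I$ gives the SMINK estimator with window width $\gamma$. The choice $A=0$ gives the fitted normal density.

**Theorem 1:** *For every $\lambda\in\Lambda_n$, the function $\tilde h_n(\cdot|\lambda)$ is a density with mean $\bar x$ and variance $V_n$. The class (2.2) is equivariant under nonsingular affine maps of the data.*

*Proof:* Let $z$ be drawn uniformly from the points $V_n^{-1/2}(x_j-\bar x)$. Then $z$, and hence $gz$, has mean $0$ and variance $I$. So the vector in braces in (2.1) has mean $0$ and variance $A^2+(I-A^2)=I$. An affine map of the data multiplies the standardized points by an orthogonal matrix $O$, and $\Lambda_n$ is invariant under $(G,A)\mapsto(OGO',OAO')$. Q.E.D.

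**2.2. How to choose the group and the matrix.** Tied observations can drive cross-validation to a sum of spikes, which is a form of the Dirac catastrophe discussed by Bierens. A search over groups brings a similar danger, because a group may place two distinct observations near one small orbit. We guard against it by capping the terms of the criterion.

Fix a sequence with $(\log n)^{12}\le a_n\le n^{1/6}$ for large $n$, for instance $a_n=n^{1/10}$, and put $\rho_n=a_n(\log n)/n$. Define
$$\kappa_\lambda(x)=\|K_\lambda(\cdot|x)\|^2,\qquad v_n(\lambda)=\frac1n\sum_j\kappa_\lambda(x_j),\qquad T_n(\lambda)=\frac{n\,v_n(\lambda)}{a_n},$$
$$Q_n(\lambda)=\|\tilde h_n(\cdot|\lambda)\|^2-\frac2{n^2}\sum_{i\ne j}\min\{K_\lambda(x_i|x_j),\,T_n(\lambda)\}.\tag{2.3}$$
Let $\Lambda_n'$ be a nonempty subset of $\Lambda_n$, which may depend on the data. We call $\hat\lambda=(\hat G,\hat A)\in\Lambda'_n$ a *cross-validated choice from* $\Lambda_n'$ if
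$$Q_n(\hat\lambda)\le\inf_{\Lambda_n'}Q_n+(\det V_n)^{-1/2}\rho_n\log n .\tag{2.4}$$
Every exact minimizer qualifies.

An affine map of the data multiplies $L_n$ and both sides of (2.4) by the same factor. In the analysis we may therefore assume that $h$ has mean $0$ and variance $I$.

**2.3. Optimality.** The first result requires no smoothness.

*Assumption 1:* $E|x_1|^4<\infty$, and the orthogonal projections of $x_1$ on all subspaces of dimensions $1,\dots,k$ have densities bounded by one constant.

**Theorem 2:** *Let Assumption 1 hold and let $\hat\lambda$ be a cross-validated choice from $\Lambda'_n$. Then the following hold almost surely.*

(i) $L_n(\hat\lambda)\le\{1+O(1/\log n)\}\inf_{\Lambda_n'}L_n+O(\rho_n\log n)$.

(ii) *If $h$ is not normal, then $L_n(\hat\lambda)/\inf_{\Lambda_n'}L_n\to1$.*

(iii) *If $h$ is normal and $(\{I\},0)\in\Lambda_n'$, then $(\{I\},0)$ satisfies (2.4) for all large $n$.*

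*Proof:* Appendix.

Suppose that we take $(\{I\},0)$ whenever it satisfies (2.4). For normal data the estimator then eventually equals the maximum likelihood fit. For any other density satisfying Assumption 1, it is asymptotically as good as the group and matrix that would be chosen with knowledge of $h$.

For $G=\{I\}$ we have $\sup K_\lambda=2^{k/2}v_n(\lambda)$, so the cap is inactive once $n/a_n\ge2^{k/2}$. On the original SMINK class, (2.3) is then almost surely the criterion of Bierens. Under Assumption 1 his rule on $[\zeta_n,1]$, with any $\zeta_n\ge1/n$, is thus asymptotically optimal for non-normal $h$. For normal $h$, taking $a_n=(\log n)^{12}$ shows that its error is $O(n^{-1}\log^{14}n)$.

## 3. THE EFFECTIVE DIMENSION OF A DENSITY

**3.1. Normal directions and orbits.** Let $h$ have mean $0$ and variance $I$, and put
$$u(\xi)=e^{|\xi|^2/2}\,Ee^{i\xi'x_1}.$$
The directions along which $u$ is everywhere constant form a linear subspace, the *normal subspace*. Let $p$ be its codimension, and let $P$ be the projection on its orthogonal complement. After a rotation we can write $x=(s,w)\in\mathbb R^p\times\mathbb R^{k-p}$ and
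$$h(s,w)=f(s)\varphi(w),\qquad u(\xi_1,\xi_2)=u_0(\xi_1),$$
where $u_0$ is constant in no direction. The density $h$ is normal exactly when $p=0$.

Let $p\ge1$, and let $G_0$ be the group of all $g\in O(p)$ that preserve $f$. An affine map that preserves $h$ preserves its mean, variance and normal subspace. The group of all such maps is therefore
$$\bar G=G_0\times O(k-p).$$
Each orbit $O_s=G_0s$ is a compact manifold. Let $d$ be the largest dimension of an orbit. It is attained outside the zero set of a nonzero polynomial, and we call such points $s$ *regular*. The *effective dimension* of $h$ is
$$r=p-d .$$
Orbits lie in spheres, so $1\le r\le k$.

For regular $s$, let $c(s)$ be the reciprocal of the $d$-dimensional volume of $O_s$, where volume means cardinality if $d=0$. Let $N_s$ be the $r$-dimensional space orthogonal to $O_s$ at $s$. For a symmetric nonnegative definite $p\times p$ matrix $B$, let $B|N_s$ be the restriction of its quadratic form to $N_s$. Put
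$$\omega_B(s)=(4\pi)^{-r/2}\det(B|N_s)^{-1/2}\in(0,\infty],\qquad W(B)=\int f(s)c(s)\omega_B(s)\,ds,$$
$$D_Bf=\operatorname{div}\{B(\nabla f+sf)\},\qquad \Phi(B)=\tfrac14\|D_Bf\|^2+W(B).\tag{3.1}$$

**3.2. The limit of the error.** We now impose smoothness.

*Assumption 2:* $h$ is twice continuously differentiable, and $h$ and its derivatives of orders one and two are $O\{(1+|x|)^{-k-5}\}$.

This implies Assumption 1.

**Theorem 3:** *Let $h$ be non-normal, with mean $0$ and variance $I$, and let Assumption 2 hold. Among the nonnegative definite matrices that commute with $G_0$, the function $\Phi$ has a unique minimizer $B_*$. It is positive definite, and $0<\Phi(B_*)<\infty$. Every cross-validated choice from the whole of $\Lambda_n$ satisfies*
$$\operatorname{plim}\;n^{4/(4+r)}L_n(\hat\lambda)=(4\pi)^{-(k-p)/2}\,\Phi(B_*).\tag{3.2}$$

*Proof:* Appendix.

For a general variance $V$, the right side of (3.2) is multiplied by $(\det V)^{-1/2}$. The rate is that of an $r$-variate problem, whatever the value of $k$.

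**3.3. What cross-validation selects.** A choice that overlooks a normal direction, or part of an orbit, cannot attain the constant in (3.2). This leads to the following result.

**Theorem 4:** *Under the conditions of Theorem 3, the following convergences hold in probability.*

(i) $\hat A\to P$.

(ii) *The upper left $p\times p$ block of $n^{2/(4+r)}(I-\hat A^2)$ tends to $B_*$.*

(iii) *For every $s\in\mathbb R^p$, the uniform distribution on the orbit of $(s,0)$ under $\hat G$ tends weakly to the uniform distribution on $O_s\times\{0\}$.*

*Proof:* Appendix.

In particular, the eigenvectors of $\hat A$ with eigenvalues below $1/2$ span a consistent estimate of the normal subspace. Part (iii) concerns orbits because groups with the same orbits, such as $SO(3)$ and $O(3)$, give the same estimator.

## 4. EXAMPLES

Assumption 2 is understood throughout. Each conclusion is unaffected by an unknown nonsingular affine transformation of the data.

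*Elliptical densities.* A non-normal elliptical density has $p=k$ and $r=1$. The error is of exact order $n^{-4/5}$ in every dimension.

*Normal mixtures.* A mixture of $m$ normal densities with a common variance has $p\le m-1$. For two distinct components the order is again $n^{-4/5}$.

*Random matrices.* Let the observations be $m\times m$ matrices with a non-normal density that depends only on the singular values. Then $k=m^2$ and $r\le m$.

*The example of Bierens.* In his numerical illustration the two coordinates are independent, each an equal mixture of $N(-2,1)$ and $N(2,1)$. Here $p=r=2$, and $G_0$ consists of the eight symmetries of the square. Only the matrices $B=bI$ commute with $G_0$, and
$$\Phi(bI)=\frac{b^2}4\|D_If\|^2+\frac1{8\cdot4\pi b}.$$
For the original SMINK class, $v_n=(\det V_n)^{-1/2}/(4\pi\gamma^2)$. Lemma C and the bias calculations of Lemmas E and G give the same formula for that class without the factor $8$. Since $8^{2/3}=4$, our estimator has asymptotically one quarter of the error of the SMINK estimator with the best window width. This is the gain that eight times as many observations would give.

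## Appendix

We take $h$ to have mean $0$ and variance $I$, and Assumption 1 is in force. The letter $C$ denotes constants that may depend on $h$ and $k$. We write $\mathbb P_nF=n^{-1}\sum F(x_j)$, $\mathbb PF=\int Fh$ and $\mathbb D=\mathbb P_n-\mathbb P$. For a kernel $K$ put
$$K_x=K(\cdot|x),\qquad Kh=\int K_x\,h(x)\,dx,\qquad K^*F(x)=\langle K_x,F\rangle .$$
In these integrals $\bar x$ and $V_n$ are held fixed. The bias is $b_\lambda=K_\lambda h-h$.

In the *standardized coordinates* $z=V_n^{-1/2}(x-\bar x)$, the density $h$ becomes a density $h_n$ and $K_\lambda$ becomes $\Pi_GM_A$. Here $\Pi_GF=\int_GF\circ g\,dg$ is an orthogonal projection in $L^2$, and $M_AF$ is the density of $Az+(I-A^2)^{1/2}Z$ when $z$ has density $F$. Because fourth moments are finite, almost surely
$$\delta_n:=|\bar x|+\|V_n-I\|=O\{(n^{-1}\log\log n)^{1/2}\},\qquad \max_{j\le n}|x_j|=o(n^{1/4}).\tag{A1}$$
Thus $L^2$ norms in the two coordinate systems differ by a factor tending to one.

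The first lemma shows that there are few closed subgroups. Its proof uses the random subproducts of Erdős and Rényi (1965).

**Lemma A:** *For $0<\eta<1/2$, the Haar measures of the closed subgroups of $O(k)$ can be covered by $\exp\{C\log^2(1/\eta)\}$ balls of radius $C\eta$ in the Wasserstein distance of order one.*

*Proof:* Let $F$ be the uniform density on the ball of radius $\eta$ about $I$ in $\mathbb R^{k\times k}$, so that $\|F\|^2=C\eta^{-k^2}$. Left multiplication gives a unitary action $U_g$ of $O(k)$ on $L^2(\mathbb R^{k\times k})$. For a distribution $\pi$ on $O(k)$, the density $\pi F=\int U_gF\,d\pi(g)$ is within Wasserstein distance $\eta$ of $\pi$.

Let $\pi_G$ be Haar measure on $G$. If $H$ is orthogonal to the $G$-invariant functions and $g\sim\pi_G$, then
$$E\|(H+U_gH)/2\|^2=\|H\|^2/2 .$$
Draw $g_1,\dots,g_m$ independently from $\pi_G$. Let $\pi$ give equal weight to the $2^m$ products $g_m^{e_m}\cdots g_1^{e_1}$, with $e_i\in\{0,1\}$. Iterating the identity from $H=F-\pi_GF$ gives $E\|\pi F-\pi_GF\|^2\le2^{-m}\|F\|^2$.

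With $m=\lceil C\log(1/\eta)\rceil$, some choice of the $g_i$ therefore has $\|\pi F-\pi_GF\|\le\eta$. Both densities are supported in a fixed ball, so $\pi$ is within $C\eta$ of $\pi_G$. Moving each $g_i$ to an $\eta/m$-net of $O(k)$ moves $\pi$ by at most $\eta$, and leaves at most $(Cm/\eta)^{k^2m}$ possibilities. Q.E.D.

**Lemma B:** *Replace $(\bar x,V_n)$ in (2.1) by any $(m,V)$ with $|m|\le1$ and $I/2\le V\le2I$. Then, for all $\lambda$, $x$ and $y$,*
$$K_\lambda h\le C,\qquad K_\lambda(y|x)\le2^k\kappa_\lambda(x).$$

*Proof:* Use standardized coordinates, in which the projections still have uniformly bounded densities. Put $\Sigma=I-A^2$. Let $U$ be spanned by the eigenvectors of $A$ with eigenvalues at least $1/2$. The $U$-component of $Az$ has a bounded density, and the $U^\perp$-factor of $\varphi_\Sigma$ is bounded. This gives the first inequality for $M_A$, and averaging over $G$ preserves it.

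Next, $K_\lambda(\cdot|z)=\varphi_\Sigma*\nu$, where $\nu$ is uniform on the orbit $GAz$. The group preserves the norm $(y'\Sigma^{-1}y)^{1/2}$. Let $o_0$ be a point of the orbit nearest to $y$ in this norm. Every $o$ in the orbit is at most twice as far from $o_0$ as from $y$. Hence $\varphi_\Sigma(y-o)\le2^k\varphi_{4\Sigma}(o_0-o)$. The $\nu$-integral of $\varphi_{4\Sigma}(o_0-\cdot)$ is the same for all $o_0$ in the orbit. It therefore equals $\|\varphi_{2\Sigma}*\nu\|^2$, which is at most $\|\varphi_\Sigma*\nu\|^2$. Q.E.D.

**Lemma C:** *Put*
$$R=\|b_\lambda\|^2+\frac{v_n(\lambda)}n,\qquad e=\frac R{\log n}+\rho_n,\qquad \bar h=\frac1n\sum_j\min\{K_\lambda(\cdot|x_j),T_n(\lambda)\}.$$
*Almost surely, uniformly in $\lambda\in\Lambda_n$,*
$$\|\bar h-h\|^2\le R+O(e),\tag{A2}$$
$$L_n(\lambda)\ge R-O(e),\tag{A3}$$
$$Q_n(\lambda)=L_n(\lambda)-\|h\|^2-2\mathbb Dh+O(e),\tag{A4}$$
$$\sup_{1\le S\le n^2}|\mathbb D\min(\kappa_\lambda/S,1)|\to0.\tag{A5}$$

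*Proof:* We use the following consequence of Giné, Latała and Zinn (2000, Theorem 3.3) and the decoupling inequality of de la Peña and Montgomery-Smith (1995). Let $|H(x,y)|\le T$ and $EH(x_1,x_2)^2\le\sigma^2$. Suppose that $EH(x,x_1)^2$ and $EH(x_1,x)^2$ are at most $\tau^2$ for every $x$. Let $H^\circ$ be $H$ centred in each argument. Then for $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i\ne j}H^\circ(x_i,x_j)\Big|\le Ct^2(n\sigma+\sqrt n\,\tau+T).\tag{A6}$$

*Step 1: One kernel.* Fix nonrandom $\lambda$, $T$ and $(m,V)$, the last as in Lemma B. Put
$$\bar K=\min(K_\lambda,T),\quad \bar b=\bar Kh-h,\quad \bar v=\frac1n\sum_j\|\bar K_{x_j}\|^2,\quad \mu(x)=1-\int\bar K(y|x)\,dy,$$
and let $\bar h=n^{-1}\sum_j\bar K_{x_j}$. The functions $\bar Kh$, $\bar K^*h$, $\bar b$ and $\bar K^*\bar b$ are bounded by $C$. Direct expansion gives
$$\|\bar h-h\|^2=\|\bar b\|^2+\bar v/n+2\mathbb D\bar K^*\bar b+U_1+O(1/n),$$
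$$n^{-2}\sum_{i\ne j}\bar K(x_i|x_j)=\langle\bar h,h\rangle+\mathbb Dh+\mathbb D\bar b+U_2+O(1/n).$$
Here $U_1$ and $U_2$ are $n^{-2}\sum_{i\ne j}H^\circ(x_i,x_j)$ for $H(x,y)=\langle\bar K_x,\bar K_y\rangle$ and $H(x,y)=\bar K(x|y)$, respectively.

By the Cauchy–Schwarz inequality and Lemma B,
$$\mathbb P(\bar K^*F)^2\le\int F^2\,\bar Kh\le C\|F\|^2 .$$
Also $\|\bar K_x\|^2\le T$. For both choices of $H$, (A6) therefore applies with $\tau^2=CT$ and $\sigma^2=CE\|\bar K_{x_1}\|^2$. Outside probability $Ce^{-t}$, Bernstein's inequality gives
$$E\|\bar K_{x_1}\|^2\le2\bar v+CtT/n,\qquad |\mathbb D\bar b|+|\mathbb D\bar K^*\bar b|\le C\big(\sqrt{t/n}\,\|\bar b\|+t/n\big).$$
Put
$$\Delta=\sqrt{t/n}\,\|\bar b\|+t/n+t^2\big(\sqrt{\bar v}/n+\sqrt{tT}/n^{3/2}+T/n^2\big).$$
We conclude that, outside probability $Ce^{-t}$,
$$\|\bar h-h\|^2=\|\bar b\|^2+\bar v/n+O(\Delta),\tag{A7}$$
$$n^{-2}\sum_{i\ne j}\bar K(x_i|x_j)=\langle\bar h,h\rangle+\mathbb Dh+O(\Delta).\tag{A8}$$
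With the same type of probability bound, the inequalities of Bernstein and Hoeffding give, for fixed $S$,
$$\mathbb P\mu\le2\mathbb P_n\mu+Ct/n,\qquad|\mathbb D\min(\kappa_\lambda/S,1)|\le C\sqrt{t/n}.\tag{A9}$$

*Step 2: Uniformity.* Let $|x|\le n$. For given $g$, the density of (2.1) is an $n^C$-Lipschitz function of $(g,A,m,V)$, in both $L^1$ and $L^\infty$. Let $C'$ be a large constant. By Lemma A, the parameters $(\lambda,m,V,T,S)$ with $1\le T\le n^{k+2}$ and $1\le S\le n^2$ have a net of size $\exp\{O(\log^2n)\}$ with the following property. It approximates $T$ and $S$, and all $K_x$ and $\bar K_x$ with $|x|\le n$ in both norms, to within $n^{-C'}$.

We have $\Pr(|x_1|>n)=O(n^{-4})$, and eventually $\max_j|x_j|\le n$. Passing to the net therefore changes the terms compared in (A7)–(A9) by $O(1/n)$, and $\Delta$ by a bounded factor. Take $t=\log^3n$. By the union bound and the Borel–Cantelli lemma, almost surely (A7)–(A9) hold for all parameters and all large $n$.

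*Step 3: Substitution.* Take $(m,V)=(\bar x,V_n)$ and $T=T_n(\lambda)$. This $T$ is eventually in the range of Step 2. Indeed $v_n\le Cn^k$, while $v_n\ge\|\tilde h_n\|^2\ge1/C$ because $\tilde h_n$ is a density of bounded variance.

By Lemma B, $\mu(x_j)>0$ requires $\kappa_\lambda(x_j)>2^{-k}T$. This holds for at most $2^ka_n$ indices. Hence $\mathbb P_n\mu$ and, by (A9), $\mathbb P\mu$ are $O(a_n/n)$. It follows that
$$\|b_\lambda-\bar b\|^2\le C\,\mathbb P\mu=O(a_n/n),\qquad \|\bar b\|^2=\|b_\lambda\|^2+O(e).$$
Moreover $\bar v\le v_n$ and $t^2\sqrt{v_n}\le v_n/\log n+\log^{13}n$, so $\Delta=O(e)$. Now (A7) gives (A2).

Write $\tilde h_n=\bar h+H$. Then $H\ge0$ and $\langle H,h\rangle\le C\,\mathbb P_n\mu=O(\rho_n)$. Expand $2\langle\bar h,H\rangle+\|H\|^2$ as a double sum over the observations. All terms are nonnegative, and the diagonal terms add up to $(v_n-\bar v)/n$. Thus
$$L_n(\lambda)\ge\|\bar h-h\|^2+(v_n-\bar v)/n-O(\rho_n),$$
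which gives (A3). Finally, (A4) follows from (A8) and the bound on $\langle H,h\rangle$, and (A5) follows from (A9). Q.E.D.

In Lemmas D to G, $h$ is non-normal, and
$$\varepsilon=n^{-1/(4+r)},\qquad\beta=(4\pi)^{-(k-p)/2}.$$
Then $n\varepsilon^{4+r}=1$, $\rho_n\log n=o(\varepsilon^4)$ and $\delta_n=o(\varepsilon^2)$. For a symmetric nonnegative definite $S$ we shall use the implication
$$(S\xi)'\nabla u_0(\xi)\equiv0\quad\Longrightarrow\quad S=0.\tag{A10}$$
Indeed, the premise gives $u_0(\xi)=u_0(e^{-tS}\xi)$. Letting $t\to\infty$ shows that $u_0$ is constant along the range of $S$.

For Lemmas D and E, fix a sample sequence for which (A1)–(A5) hold. Let $\lambda_n=(G_n,A_n)\in\Lambda_n$ satisfy $L_n(\lambda_n)=O(\varepsilon^4)$ along a subsequence, to which we restrict attention. By (A3),
$$\|b_{\lambda_n}\|=O(\varepsilon^2),\qquad v_n(\lambda_n)=O(\varepsilon^{-r}).$$

**Lemma D:** *We have $\sup_{g\in G_n}\operatorname{dist}(g,\bar G)=O(\varepsilon^2)$ and $\|P(I-A_n)\|=O(\varepsilon^2)$.*

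*Proof:* Define $u_n$ from $h_n$ as $u$ was defined from $h$. The function $u$ is continuously differentiable, and $u_n-u=O(\delta_n)$ uniformly on bounded sets. In standardized coordinates the Fourier transform of the bias is
$$e^{-|\xi|^2/2}\Big\{\int_{G_n}u_n(gA_n\xi)\,dg-u_n(\xi)\Big\}.$$
Hence, in $L^2$ of every fixed ball about the origin,
$$\int_{G_n}u(gA_n\xi)\,dg-u(\xi)=O(\varepsilon^2).\tag{A11}$$
The integral is a $G_n$-invariant function of $\xi$. So $u\circ g-u=O(\varepsilon^2)$ in the same sense, uniformly in $g\in G_n$.

Suppose that $g_n\in G_n$, $\tau_n=\operatorname{dist}(g_n,\bar G)$ and $\tau_n/\varepsilon^2\to\infty$ along a subsequence. Limit points of $g_n$ preserve $u$, so $\tau_n\to0$. Let $\bar g_n$ be a nearest point of $\bar G$, and write $\bar g_n^{-1}g_n=I+\tau_nS_n$. Any limit point $S$ of $S_n$ is skew symmetric, has norm one, and is orthogonal to the Lie algebra of $\bar G$. Divide $u\circ(I+\tau_nS_n)-u=u\circ g_n-u$ by $\tau_n$. In the limit, $(S\xi)'\nabla u(\xi)\equiv0$. Then $e^{tS}\in\bar G$ for all $t$, so $S$ lies in that Lie algebra. This contradiction proves the first claim.

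The first claim and (A11) give $u\circ A_n-u=O(\varepsilon^2)$ in $L^2$ of every ball. A limit point $A$ of $A_n$ thus satisfies $u=u\circ A^j$ for every $j$. The powers $A^j$ tend to the projection on the fixed space of $A$. The orthogonal complement of that space is therefore contained in the normal subspace, and so $PA=P$.

Hence $\tau_n:=\|P(I-A_n)\|\to0$. Suppose that $\tau_n/\varepsilon^2\to\infty$ along a subsequence. The first $p$ rows of $P(I-A_n)/\tau_n$ then have a nonzero limit point $(S_1,S_2)$, with $S_1$ symmetric and nonnegative definite, such that
$$(S_1\xi_1+S_2\xi_2)'\nabla u_0(\xi_1)\equiv0.$$
Taking $\xi_2=0$ gives $S_1=0$ by (A10). Then $u_0$ is constant along the range of $S_2$, so $S_2=0$. This is again a contradiction. Q.E.D.

By Lemma D we can pass to a further subsequence along which

* Haar measure on $G_n$ tends weakly to a distribution $\pi$ on $\bar G$;
* $A_n\to\operatorname{diag}(I,A_\infty)$;
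* the first $p$ rows of $\varepsilon^{-2}(I-A_n)$ tend to $(B/2,S_2)$, with $B$ nonnegative definite;
* $\varepsilon^{-4}\|b_{\lambda_n}\|^2$ and $\varepsilon^rv_n(\lambda_n)$ converge.

The upper left block of $\varepsilon^{-2}(I-A_n^2)$ then tends to $B$. The off-diagonal blocks of $I-A_n^2$ are $O(\varepsilon^2)$. Put $\bar B=\int_{G_0}g'Bg\,dg$.

**Lemma E:** *Along this subsequence,*
$$\lim\varepsilon^rv_n(\lambda_n)\ge\beta W(B)>0.\tag{A12}$$
*If the first inequality is an equality, then $A_\infty=0$, and for $(g_1,g_2)\sim\pi$ and every $s$, the point $g_1s$ is uniform on $O_s$. Under Assumption 2 we also have*
$$\lim\varepsilon^{-4}\|b_{\lambda_n}\|^2\ge\tfrac14\beta\|D_{\bar B}f\|^2.\tag{A13}$$

*Proof: Step 1: The limit of one kernel.* Fix $x=(s,w)$ with $s$ regular. Let $(Y_1,Y_2)$ be the vector in braces in (2.1). By Lemma D, $Y_1$ is within $O_p(\varepsilon)$ of $O_s$. In a tubular neighbourhood of $O_s$ write $Y_1=o+\varepsilon t$, with $o\in O_s$ and $t\in N_o$. Then $(o,t,Y_2)$ converges in distribution. In the limit,
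$$o=g_1s,\qquad Y_2=A_\infty g_2w+(I-A_\infty^2)^{1/2}Z_2,$$
where $(g_1,g_2)\sim\pi$ and $Z_2$ is an independent standard normal vector. Given $(o,Y_2)$, the vector $t$ is $N(0,B|N_o)$.

Let $J(x)$ be the squared $L^2$ norm of the density of this limit with respect to $d\mathrm{vol}(o)\,dt\,dy$. Put $J(x)=\infty$ if there is no density. If $J(x)$ is finite, then $(o,Y_2)$ has a density $q_x$, and
$$J(x)=\iint q_x(o,y)^2\,\omega_B(o)\,d\mathrm{vol}(o)\,dy.$$
For bounded $t$, Lebesgue measure in these coordinates is $\varepsilon^r\,d\mathrm{vol}(o)\,dt\,dy$ times a factor tending uniformly to one. For continuous $\psi$ with compact support, the Cauchy–Schwarz inequality therefore gives
$$\lim\{E\psi(o,t,Y_2)\}^2\le\|\psi\|^2\liminf\varepsilon^r\kappa_{\lambda_n}(x).$$
Taking the supremum over $\|\psi\|\le1$ shows that $\liminf\varepsilon^r\kappa_{\lambda_n}(x)\ge J(x)$. Apply (A5) with $S=M\varepsilon^{-r}$, then Fatou's lemma, and let $M\to\infty$. The result is $\lim\varepsilon^rv_n(\lambda_n)\ge\mathbb PJ$. In particular, $\mathbb PJ$ is finite.

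*Step 2: Averaging.* Let $x$ be distributed as the product of the uniform law on $O_s$ and $N(0,I)$. Then $(o,Y_2)$ has this same product law. So the average of $q_x(o,y)$ is $c(s)\varphi(y)$. By Jensen's inequality, the average of $J(x)$ is at least
$$\beta\,c(s)^2\int_{O_s}\omega_B\,d\mathrm{vol}=\beta\,c(s)\int_{G_0}\omega_B(gs)\,dg.$$
Integrating against the invariant density $f$ gives $\mathbb PJ\ge\beta W(B)$. This proves (A12).

Equality forces $q_x(o,y)=c(s)\varphi(y)$ for $h$-almost every $x$. Then, for almost every $w$,
$$E|A_\infty g_2w|^2+\operatorname{tr}(I-A_\infty^2)=k-p .$$
Letting $w\to0$ gives $A_\infty=0$. Also, for any polynomial $F$, the polynomial
$$s\mapsto\int F(g_1s)\,d\pi-\int_{G_0}F(gs)\,dg$$
vanishes on a set of positive measure, and hence everywhere. So $g_1s$ is uniform on $O_s$ for every $s$.

*Step 3: The bias.* Let $\psi$ be $\bar G$-invariant, with a continuous Fourier transform of compact support. By Lemma D, $\Pi_{G_n}\psi\to\psi$ in $L^2$. Moreover,
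$$\langle\Pi_{G_n}M_{A_n}h_n-h_n,\Pi_{G_n}\psi\rangle=\langle M_{A_n}h_n-h_n,\Pi_{G_n}\psi\rangle.$$
The Fourier transform of $\varepsilon^{-2}(M_{A_n}h_n-h_n)$ converges locally uniformly to
$$-e^{-|\xi|^2/2}\big(\tfrac12B\xi_1+S_2\xi_2\big)'\nabla u_0(\xi_1).$$
Averaging over $\bar G$ removes $S_2$ and replaces $B$ by $\bar B$. The average is the Fourier transform of $\frac12D_{\bar B}f(s)\varphi(w)$. The functions $\psi$ are dense among the invariant functions in $L^2$, so the Cauchy–Schwarz inequality gives (A13). Q.E.D.

We next need some classical facts on a compact group $G_0\subset O(p)$ (see Derksen and Kemper, 2002). Its invariant polynomials separate orbits and form a finitely generated algebra. If $m_j$ is the dimension of the space of homogeneous invariants of degree $j$, then Molien's formula states that
$$M(t):=\sum_jm_jt^j=\int_{G_0}\det(I-tg)^{-1}dg,\qquad0<t<1 .$$
The order of the pole of $M$ at $1$ is the maximal number of algebraically independent invariants. This number is at most $r$, by the Jacobian criterion, since the gradient of an invariant at $s$ lies in $N_s$.

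**Lemma F:** (i) *Fix a positive definite $B$, and put $A_1=(I-\varepsilon^2B)^{1/2}$ or $A_1=I$. For regular $s$, uniformly in $|\tilde s-s|\le\varepsilon/\log n$,*
$$\varepsilon^r\int_{G_0}\varphi_{2\varepsilon^2B}\{A_1(\tilde s-g\tilde s)\}\,dg\to c(s)\omega_B(s).\tag{A14}$$
*For large $n$, the left side is at most $C_B\,c(s)$ for all regular $s$.*

(ii) *Under Assumption 2, the assertions of Theorem 3 about $B_*$ hold. Also $W(B)\ge W(\bar B)$ for every nonnegative definite $B$, and equality with a finite value implies $B=\bar B$.*

*Proof:* (i) Orbits are level sets of one polynomial map. By Milnor (1964), the number of components of a real algebraic set is bounded in terms of the ambient dimension and the degrees of its equations. The intersection of an orbit with an affine subspace thus has at most $C$ components. Apply the area formula to the projections of $O_s$ on the $d$-dimensional coordinate subspaces, almost all of whose fibres are finite. It follows that $O_s$ has volume at most $Ca^d$ in any ball of radius $a$.

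The integrand in (A14) is at most $C_B\varepsilon^{-p}\exp\{-|s-gs|^2/(C_B\varepsilon^2)\}$. The point $gs$ has density $c(s)$ on $O_s$. Summing over shells about $s$ gives the asserted bound.

For the limit, rescale $O_s$ about $s$ by $1/\varepsilon$. The left side of (A14) then tends to $c(s)$ times the integral of $\varphi_{2B}$ over the tangent space. That integral is the density of $N(0,2B|N_s)$ at the origin, which is $\omega_B(s)$.

(ii) Define $t\in(0,1)$ by $(1-t)^2/t=2\varepsilon^2$. For orthogonal $g$,
$$2\varepsilon^2I+(I-g)(I-g)'=t^{-1}(I-tg)(I-tg)'.$$
Consequently
$$\iint\varphi_{2\varepsilon^2I}(s-gs)\,\varphi(s)\,ds\,dg=\Big(\frac t{2\pi}\Big)^{p/2}M(t)=O(\varepsilon^{-r}).$$
By (i) and Fatou's lemma, $\int c\varphi<\infty$. As $c$ is homogeneous of degree $-d$, it is integrable on the unit sphere. Assumption 2 now gives $\int fc<\infty$, so $W$ is finite at positive definite matrices.

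On positive definite forms, $\det(\cdot)^{-1/2}$ is strictly convex. Since $s\in N_s$, two symmetric matrices whose restrictions to $N_s$ agree on a set of $s$ of positive measure are equal. So $W$ is convex, and strictly convex where finite. Also $W(g'Bg)=W(B)$ for $g\in G_0$. Jensen's inequality gives the claims about $\bar B$.

Suppose that $B$ is singular and commutes with $G_0$. Its null space is invariant, and the projection of $s$ on that space is the gradient of an invariant. This projection lies in $N_s$ and is nonzero for almost every $s$. Hence $W(B)=\infty$.

Finally, $\Phi$ is lower semicontinuous by Fatou's lemma. By (A10) and compactness, $\|D_Bf\|\ge\|B\|/C$ for nonnegative definite $B$. So a minimizer exists, and it is positive definite and unique. Q.E.D.

**Lemma G:** *Let Assumption 2 hold. Put $A_1=(I-\varepsilon^2B_*)^{1/2}$ and $\lambda_*=(G_0\times\{I\},\operatorname{diag}(A_1,0))$. Then*
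$$\varepsilon^{-4}L_n(\lambda_*)\le\beta\Phi(B_*)+o_p(1).$$

*Proof:* For large $n$ we have $\lambda_*\in\Lambda_n$. Use standardized coordinates. By Assumption 2, $|h_n-h|\le C\delta_n(1+|z|)^{-k-4}$. By the proof of Lemma B, the kernel maps $(1+|z|)^{-k-4}$ to a function that is bounded in $L^1$ and $L^\infty$, uniformly in $n$. Replacing $h_n$ by $h$ thus changes the bias by $O(\delta_n)$ in $L^2$.

The remaining bias is $(M_{A_1}f-f)(s)\varphi(w)$. By dominated convergence, the dilation by $A_1$ changes $f$ by $\frac12\varepsilon^2\operatorname{div}(B_*sf)+o(\varepsilon^2)$ in $L^2$. The convolution adds $\frac12\varepsilon^2\operatorname{div}(B_*\nabla f)+o(\varepsilon^2)$. Therefore
$$\varepsilon^{-4}\|b_{\lambda_*}\|^2\to\tfrac14\beta\|D_{B_*}f\|^2\quad\text{a.s.}$$

Write $x_j=(s_j,w_j)$. By (A1), standardization eventually moves every observation by less than $\varepsilon/\log n$. In standardized coordinates, $\varepsilon^r\kappa_{\lambda_*}(x_j)$ is $\beta$ times an expression of the form (A14) with $s=s_j$. Bound this expression above and below by its supremum and infimum over $\tilde s$ and over $n\ge n_0$. Both bounds are integrable by Lemma F. Applying the strong law and letting $n_0\to\infty$, we get
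$$\varepsilon^rv_n(\lambda_*)\to\beta W(B_*)\quad\text{a.s.}$$

In view of (A2), it remains to show that $H=\tilde h_n-\bar h$ satisfies $\|H\|^2=o_p(\varepsilon^4)$. The $j$th kernel is capped only if $\kappa_{\lambda_*}(x_j)>2^{-k}nv_n/a_n$. By Lemma F(i), for large $n$ this requires $s_j$ to lie in
$$E_n=\{s:c(s)>1/\rho_n\}.$$
Let $\tilde K$ be the nonrandom kernel obtained from $K_{\lambda_*}$ by putting $(\bar x,V_n)=(0,I)$ and doubling the variance $\varepsilon^2B_*$. Since the observations move by less than $\varepsilon$, eventually
$$0\le H\le\frac Cn\sum_j\tilde K_{x_j}1_{E_n}(s_j).$$
We have $\tilde Kh\le C$ and $\|\tilde K_x\|^2\le C\varepsilon^{-r}c(s)$. The expected squared norm of the right side is thus at most
$$\frac C{n\varepsilon^r}\int_{E_n}fc+C\int_{E_n}f=o(\varepsilon^4)+O(\rho_n)=o(\varepsilon^4).$$
Q.E.D.

**Proof of Theorem 2:** By (A3), $e=O\{L_n(\lambda)/\log n+\rho_n\}$. So by (A4), uniformly in $\lambda$ and $\lambda'$,
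$$Q_n(\lambda)-Q_n(\lambda')=L_n(\lambda)-L_n(\lambda')+O\Big(\frac{L_n(\lambda)+L_n(\lambda')}{\log n}+\rho_n\Big).\tag{A15}$$
Together with (2.4), this proves (i).

Let $h$ be non-normal. If $L_n(\lambda_n)=o(\varepsilon^4)$ along a subsequence, then (A3) gives $\varepsilon^rv_n(\lambda_n)\to0$, contrary to (A12). Hence $\liminf\varepsilon^{-4}\inf_{\Lambda_n}L_n>0$ almost surely. Since $\rho_n\log n=o(\varepsilon^4)$, (ii) follows from (i).

Let $h$ be normal and $\lambda_0=(\{I\},0)$. Then $L_n(\lambda_0)=O(\delta_n^2)=O(\rho_n)$. By (A15), $Q_n(\lambda_0)-\inf Q_n=O(\rho_n)$, which proves (iii). Q.E.D.

**Proof of Theorems 3 and 4:** The assertions about $B_*$ are in Lemma F. By Theorem 2(i) and Lemma G,
$$\varepsilon^{-4}L_n(\hat\lambda)\le\beta\Phi(B_*)+o_p(1).$$
Every subsequence therefore contains another along which $\limsup\varepsilon^{-4}L_n(\hat\lambda)\le\beta\Phi(B_*)$ almost surely. Fix a sample sequence with this property for which (A1)–(A5) hold.

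From any further subsequence we can extract one as described before Lemma E, with $\lambda_n=\hat\lambda$. Along it, (A3), (A12), (A13) and Lemma F give
$$\beta\Phi(B_*)\ge\liminf\varepsilon^{-4}L_n(\hat\lambda)\ge\beta\big\{\tfrac14\|D_{\bar B}f\|^2+W(B)\big\}\ge\beta\Phi(\bar B)\ge\beta\Phi(B_*).$$
All these inequalities are thus equalities, and so is the first inequality in (A12). Hence $\varepsilon^{-4}L_n(\hat\lambda)\to\beta\Phi(B_*)$. Lemma F gives $B=\bar B=B_*$. Lemma E gives $A_\infty=0$ and identifies the limit of the orbit distributions.

These limits do not depend on the subsequences chosen. The subsequence criterion for convergence in probability now yields (3.2) and the three parts of Theorem 4. Q.E.D.
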